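# Flux sensitivity of ballistic quantum dots with rough walls: An isoperimetric inequality for simply connected planar shapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The magnetic flux needed to break time reversal symmetry in a ballistic dot depends on its shape through one classical quantity, the diffusion constant of the area swept by an electron. We ask which shape makes this constant largest. We consider bounded, simply connected planar dots, not necessarily convex, with a piecewise smooth boundary without cusps. The wall reflects specularly with a fixed probability $s<1$ and otherwise according to the cosine law. We prove that at given area the disk is the unique maximizer, with an explicit deficit proportional to the deficit in torsional rigidity. This is a ballistic counterpart of the Saint-Venant inequality. Within the usual semiclassical identification of the crossover parameter, it gives a sharp lower bound for the critical flux of such dots. The inequality fails if holes are allowed.

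## I. Introduction

The weak localization correction to the conductance of a chaotic dot disappears when the applied flux exceeds a characteristic value $\Phi_C$. Random matrix theory gives the line shape [1,2], but not the scale $\Phi_C$, which depends on the classical motion. Frahm and Pichard [1] expressed this scale through the product of two shape constants $\kappa$ and $\tilde\kappa$, defined by the autocorrelation of the angular momentum:

$$
\Phi_C^2=\Phi_0^2\,\frac{M}{32\pi\kappa\tilde\kappa}\,\frac{2R\Delta_0}{\hbar v_F},
\qquad
2m^2R^3v_F\,\kappa\tilde\kappa=\int_0^\infty\langle L_z(0)L_z(t)\rangle\,dt .
\tag{1.1}
$$

Here $M$ is the total number of channels, $\Delta_0$ the level spacing, $\Phi_0=h/e$ the flux quantum and $R$ the size of the dot. They estimated $\kappa\tilde\kappa$ for a circle and a sphere with rough walls, and proposed these values for a typical billiard. This raises a question which, to our knowledge, has not been considered. How large can $\kappa\tilde\kappa$ be for a rough dot of given area, and is the circle in fact the extreme case?

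Earlier calculations of flux effects with diffuse walls treat particular geometries, such as films and channels [3] or the circular billiard [4]. For general domains, the ergodic properties of the random billiard were established in Ref. [5], without a comparison between shapes. The closest extremal result concerns a *diffusive* dot. There the weak field dephasing rate is proportional to the torsional rigidity

$$
T=\int_\Omega w=\int_\Omega|\nabla w|^2,\qquad -\Delta w=1\ \text{ in }\Omega,\quad w=0\ \text{ on }\partial\Omega .
\tag{1.2}
$$

The Saint-Venant inequality, proved by Pólya [6], says that the disk maximizes $T$ at given area. Its application to the magnetic Neumann Laplacian, and extensions to finite fields, are given in Refs. [7]. In a ballistic dot the flights are as long as the sample, and no local differential operator describes the problem.

We use the following model. The dot is a bounded planar domain $\Omega$ whose boundary is Lipschitz and consists of finitely many $C^2$ arcs. We fix $R$ by $|\Omega|=\pi R^2$. The electron starts with uniform position and direction and moves on straight lines with speed $v_F$. At each collision it is reflected specularly with probability $s\in[0,1)$. Otherwise it leaves at an angle $\varphi$ from the normal, with density $\frac12\cos\varphi$. This is the mixed boundary condition used in Ref. [4]. The swept area and its diffusion constant are

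$$
\Theta(t)=\frac12\int_0^t(x_1\dot x_2-x_2\dot x_1)\,dt',\qquad
\mathcal D=\lim_{t\to\infty}\frac{\langle\Theta(t)^2\rangle}{t}.
\tag{1.3}
$$

Since $L_z=2m\dot\Theta$, we have $\mathcal D=\kappa\tilde\kappa\,v_FR^3$, the integral in (1.1) being understood as a Cesàro limit.

**Theorem.** *Let $\Omega$ be as above and simply connected, and let $0\le s<1$. Then the limit (1.3) exists and*

$$
\mathcal D\le\frac{1+s}{1-s}\,\frac{4v_FR^3}{15\pi}\left[1-c_0\Big(1-\frac{T}{T_0}\Big)\right],
\qquad c_0=\frac5{16}\Big(1-\frac{\pi}{2\sqrt3}\Big)\simeq0.029,
\tag{1.4}
$$

*where $T_0=\pi R^4/8\ge T$ is the torsional rigidity of the disk of the same area. In particular*

$$
\kappa\tilde\kappa\le\frac{1+s}{1-s}\,\frac{4}{15\pi},
\tag{1.5}
$$

*with equality if and only if $\Omega$ is a disk.*

Symmetrization alone does not give this result. For a convex dot, our first bound on $\mathcal D$ is a multiple of the squared $H^{1/2}$ seminorm of $w$. Rearranging $w$ *lowers* this seminorm, and one has to show that the larger torsion function of the disk more than compensates for the loss. For a nonconvex dot one must also control the pairs of points which do not see each other.

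The argument has two parts. In Section II we bound $\mathcal D$ by the mean square circulation of a vector potential along the chords of $\Omega$. In Section III we show that, in the London gauge, this quantity is largest for the disk. Section IV gives the consequence for the critical flux and discusses the assumptions. The one-dimensional estimates are proved in two appendices.

Several of the tools are standard. We use the martingale corrector for reversible chains [9], Talenti's comparison [10] and the Riesz rearrangement inequality [11]. The idea of averaging one-dimensional Hardy inequalities over lines is taken from Davies and from Loss and Sloane [12].

## II. Rough-wall billiard and diffusion of the swept area

### A. Chords

A line is described by its direction $\theta\in[0,\pi)$ and its signed distance $p$ from the origin. A *chord* $c$ is a connected component of the intersection of a line with $\Omega$. The symbol $\int dc$ means summation over the chords of a line, followed by integration with $dp\,d\theta$. Almost every line meets $\partial\Omega$ transversally and finitely often.

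On a chord of length $\ell$ we use the arc length $\tau\in(0,\ell)$. The distances to the two ends are $\rho_-=\tau$ and $\rho_+=\ell-\tau$. We need the classical formulas [8]

$$
\int dc\int_0^\ell f\,d\tau=\int_\Omega dx\int_0^\pi f\,d\theta,
\qquad
dx\,dy=|\tau-\tau'|\,d\tau\,d\tau'\,dp\,d\theta ,
\tag{2.1}
$$

where $\tau,\tau'$ are the coordinates of the points $x,y$ on the line joining them.

An oriented chord can be described by the boundary point $\xi$ and the angle $\varphi$ at either of its ends. In both cases its measure is $\cos\varphi\,d\varphi\,d\xi$. This measure is therefore preserved by the specular law and by the cosine law. Moreover $\int dc=|\partial\Omega|$ and $\int\ell\,dc=\pi|\Omega|$.

### B. Variational expression for the diffusion constant

We cut the trajectory at its diffuse collisions and call the pieces *legs*. A leg consists of $n$ chords with probability $(1-s)s^{n-1}$. Let $\xi$ and $\xi'$ be its initial and final points, and $\Theta_{\rm leg}$ the area it sweeps. We denote by $\mathsf E$ the average over a leg with $\xi$ uniform on $\partial\Omega$.

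For given $n$, each chord of the leg has the normalized chord distribution, and the reversed leg has the same law as the leg itself. We have $\mathsf E\,n^2=(1+s)/(1-s)^2$, and the mean duration is

$$
t_{\rm leg}=\frac{\pi|\Omega|}{(1-s)\,v_F\,|\partial\Omega|}.
\tag{2.2}
$$

We now show that the limit (1.3) exists and equals

$$
\mathcal D=\frac1{t_{\rm leg}}\ \min_{\chi\in L^2(\partial\Omega)}\mathsf E\big[\Theta_{\rm leg}+\chi(\xi')-\chi(\xi)\big]^2 .
\tag{2.3}
$$

Simple connectivity is not needed for this formula.

The initial points of successive legs form a reversible Markov chain, with transition operator $P$. For $s=0$, Theorem 2.1 of Ref. [5] states that this chain converges to the uniform distribution exponentially fast in total variation, uniformly in the initial distribution. It applies to every bounded domain with Lipschitz and almost everywhere $C^1$ boundary. By symmetry and interpolation, $P$ then has a spectral gap in $L^2(\partial\Omega)$. For $s>0$ the Dirichlet form $\frac12\mathsf E[\chi(\xi')-\chi(\xi)]^2$ is at least $1-s$ times its value at $s=0$, as one sees by keeping only $n=1$. Thus $1-P$ is always invertible on functions of mean zero.

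The function $b(\xi)=\mathsf E[\Theta_{\rm leg}\,|\,\xi]$ is bounded. Its mean is zero, because reversal changes the sign of $\Theta_{\rm leg}$. We put

$$
\chi=(1-P)^{-1}b,\qquad X=\Theta_{\rm leg}+\chi(\xi')-\chi(\xi).
$$

Then $\mathsf E[X|\xi]=0$, and by reversal $\mathsf E[X|\xi']=0$. Hence $X$ is orthogonal to all differences $\psi(\xi')-\psi(\xi)$, and this $\chi$ realizes the minimum in (2.3).

The stationary motion is a stationary sequence of legs beginning at the rate $1/t_{\rm leg}$. We sum $X$ over the legs which begin in $(0,t]$. The terms are martingale differences, and the event that a leg begins in $(0,t]$ is decided at its beginning. The mean square of the sum is therefore $t\,\mathsf EX^2/t_{\rm leg}$.

This sum differs from $\Theta(t)$ by two values of $\chi$ and by parts of the legs covering the times $0$ and $t$. These two legs have the law $\mathsf E$ weighted by the duration. The duration and the area swept along any part of a leg are $O(n)$, and $\xi'$ is uniform for given $n$. The difference is thus bounded in mean square, uniformly in $t$. This proves (2.3).

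### C. Choice of the gauge

Let $\Omega$ be simply connected, and let $A$ be a square integrable vector field on $\Omega$ with $\operatorname{curl}A=1$. Then $A=\frac12(-x_2,x_1)+\nabla\chi$ with $\chi\in H^1(\Omega)$. On almost every chord, the integral of $\nabla\chi$ is the difference of the boundary traces of $\chi$ at its ends. This follows by approximating $\chi$ in $H^1$ with smooth functions.

With this $\chi$, the bracket in (2.3) is the sum of the circulations of $A$ along the $n$ chords of the leg. The Cauchy–Schwarz inequality and (2.2) give

$$
\mathcal D\le\frac{1+s}{1-s}\,\frac{v_F}{\pi|\Omega|}\,J(A),
\qquad
J(A)=\int dc\,\Big(\int_cA\cdot dx\Big)^2 .
\tag{2.4}
$$

For a disk centered at the origin and $A=\frac12(-x_2,x_1)$, this is an equality. Indeed, reflection in the diameter through $\xi$ shows that $b=0$, and all chords of one leg sweep the same area $\pm p\ell/2$. For the unit disk we find

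$$
J_0=\pi\int_{-1}^1p^2(1-p^2)\,dp=\frac{4\pi}{15},
\tag{2.5}
$$

so that the disk gives equality in (1.5).

For a general dot we take the London gauge $A=(\partial_2w,-\partial_1w)$, with $w$ defined by (1.2), and write $J=J(A)$. By scaling we may set $R=1$. The bound (1.4) then follows from (2.4) and the purely geometric inequality

$$
2J\le\frac{8\pi}{15}-\Big(\frac43-\frac{2\pi}{3\sqrt3}\Big)(T_0-T),
\qquad |\Omega|=\pi,\quad T_0=\frac\pi8 .
\tag{2.6}
$$

## III. Isoperimetric inequality for the chord circulations

In this section we prove (2.6). We write $r=|x-y|$. We denote by $\Omega_0$ the unit disk and by $w_0=(1-|x|^2)/4$ its torsion function.

### A. The torsion function along the chords

The function $w$ is positive and smooth in $\Omega$ and continuous up to the boundary. We extend it by zero. Its restriction to almost every chord belongs to $H_0^1(0,\ell)$.

Let $w^*$ be the symmetric decreasing rearrangement of $w$, defined on $\Omega_0$. Talenti's argument [10] gives $-\mu'(a)\ge4\pi$ for $\mu(a)=|\{w>a\}|$ and almost all $a\in(0,\max w)$. After integration this says that

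$$
w_0-w^*\ \text{ is nonnegative and radially nonincreasing.}
\tag{3.1}
$$

In particular $w\le1/4$.

On each chord we compare $w$ with a parabola $u$, and we define

$$
u=\tfrac14\rho_-\rho_+,\qquad h=w-u .
$$

For the disk, $h=0$ on every chord. Let $Z$ be the measure of the set of *hidden pairs*, that is, of pairs $(x,y)\in\Omega\times\Omega$ whose segment is not contained in $\Omega$.

A prime on a function will denote its derivative along the chord. Since $u''=-1/2$, we have $\int h'^2=\int w'^2-\int w+\ell^3/48$. By (2.1), the integrals of the three terms over all chords are $\pi T/2$, $-\pi T$ and $(\pi^2-Z)/16$. Hence

$$
\int dc\int_0^\ell h'^2\,d\tau+\frac Z{16}=\frac\pi2\,(T_0-T).
\tag{3.2}
$$

This identity contains the inequality $T\le T_0$. Its two terms will control the two errors which appear below.

### B. Reduction to one-dimensional integrals

Let $e=(y-x)/r$. By (2.1), $J$ is the integral of $(A(x)\cdot e)(A(y)\cdot e)/r$ over the pairs which are not hidden. We bound the product by the square of the mean of its factors. The new integrand is nonnegative, so that we may add the hidden pairs:

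$$
2J\le\frac12\iint_{\Omega\times\Omega}\frac{\big[(A(x)+A(y))\cdot e\big]^2}{r}\,dx\,dy .
\tag{3.3}
$$

The numerator equals $|\nabla w(x)+\nabla w(y)|^2-[(\nabla w(x)+\nabla w(y))\cdot e]^2$. We integrate the second part line by line. Its mixed term vanishes because $\int w'\,d\tau=0$. What remains is $\int w'^2d\tau$ multiplied by the total length of the line inside $\Omega$, which is at least the length of each of its chords. We obtain

$$
2J\le\int_\Omega V|\nabla w|^2+\iint\frac{\nabla w(x)\cdot\nabla w(y)}{r}\,dx\,dy-\int dc\ \ell\int_0^\ell w'^2d\tau .
\tag{3.4}
$$

Here and below we use the two potentials

$$
V(x)=\int_\Omega\frac{dy}{r},\qquad K(x)=\int_{\mathbb R^2\setminus\Omega}\frac{dy}{r^3},\qquad x\in\Omega .
$$

The function $V$ is bounded and smooth in $\Omega$, with $\Delta V=-K$. To see this, write $V$ as the potential of a large disk minus that of the part of this disk outside $\Omega$. The Laplacian of the first term tends to zero as the radius grows, and $\Delta r^{-1}=r^{-3}$ for $r>0$.

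We test (1.2) with the compactly supported function $V\,(w-\delta)_+$, integrate by parts, and let $\delta\downarrow0$. Monotone convergence gives

$$
\int_\Omega V|\nabla w|^2=\int_\Omega\Big(Vw-\frac12Kw^2\Big).
\tag{3.5}
$$

For the second term of (3.4) we introduce

$$
\mathcal N(f)=\frac12\iint_{\mathbb R\times\mathbb R}\frac{(f(\tau)-f(\tau'))^2}{(\tau-\tau')^2}\,d\tau\,d\tau' .
$$

We then have

$$
\iint\frac{\nabla w(x)\cdot\nabla w(y)}r
=\frac12\iint_{\mathbb R^2\times\mathbb R^2}\frac{(w(x)-w(y))^2}{r^3}
=\int\mathcal N(w|_{\rm line})\,dp\,d\theta
\le\int dc\ \mathcal N(w|_c).
\tag{3.6}
$$

The first equality holds because both forms have the Fourier multiplier $2\pi|k|$, and the second is (2.1). In the last term $w|_c$ is extended by zero. The inequality holds because the mixed term of $\mathcal N$ is nonpositive for two nonnegative functions with disjoint supports.

In Appendix A we prove that every $f\in H_0^1(0,\ell)$ satisfies

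$$
\mathcal N(f)-\ell\int_0^\ell f'^2d\tau\le-\int_0^\ell f^2\,\frac{\Lambda}{4u}\,d\tau,
\qquad
\Lambda=(\rho_+-\rho_-)\ln\frac{\rho_+}{\rho_-}\ge0,
\tag{3.7}
$$

with equality for the parabola $u$. Combining (3.4)–(3.7), we arrive at

$$
2J\le\int_\Omega\Big(Vw-\frac12Kw^2\Big)-\int dc\int_0^\ell w^2\frac{\Lambda}{4u}\,d\tau .
\tag{3.8}
$$

### C. Separation of the two ends of a chord

The last integrand couples the distances to the two ends, which prevents a direct rearrangement. We separate them by means of the identity, valid for all $a>0$,

$$
-a^2\frac{\Lambda}{4u}=g(a,\rho_-)+g(a,\rho_+)+\frac{\ell a}4\,\eta\Big(\frac au\Big),
\tag{3.9}
$$

where

$$
g(a,\rho)=\frac{a^2}\rho\Big(1+\ln\frac{\rho^2}{4a}\Big)-\frac{a\rho}4,
\qquad
\eta(z)=z\ln z-z+1\ge0 .
$$

It follows from $1/\rho_-+1/\rho_+=\ell/4u$ together with

$$
-\frac{\Lambda}{4u}=\sum_\pm\frac1{\rho_\pm}\ln\frac{\rho_\pm^2}{4a}+\frac{\ell}{4u}\ln\frac au .
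$$

The last term in (3.9) is our first error. Using $w\le1/4$, we show in Appendix B that on each chord

$$
\int_0^\ell\frac{\ell w}4\,\eta\Big(\frac wu\Big)d\tau\le\frac4{3\sqrt3}\int_0^\ell h'^2d\tau .
\tag{3.10}
$$

The two terms containing $g$ integrate to $\int_\Omega dx\int_0^{2\pi}g(w(x),\rho(x,\theta))\,d\theta$, where $\rho(x,\theta)$ is the distance from $x$ to the wall in the direction $\theta$. To write this as an integral over all pairs of points, we define for a smooth function $f$ on $(0,\infty)$

$$
[f]_\Omega(x)=2\pi f(\varepsilon)+\int_{y\in\Omega,\ r>\varepsilon}\frac{\partial_rf(r)}r\,dy,
\qquad0<\varepsilon\le\operatorname{dist}(x,\partial\Omega).
\tag{3.11}
$$

This does not depend on $\varepsilon$. One has $[\rho]_\Omega=V$ and $[1/\rho]_\Omega=K$. Polar coordinates around $x$ give

$$
\int_0^{2\pi}f(\rho(x,\theta))\,d\theta=[f]_\Omega(x)-\int_{y\in\Omega\ \text{hidden from }x}\frac{\partial_rf(r)}r\,dy .
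\tag{3.12}
$$

The hidden points produce our second error. With $\zeta=r^2/4a$ and $a\le1/4$ we have

$$
-\frac{\partial_rg(a,r)}{r}=\frac{\sqrt a}8\,\frac{\zeta-1+\ln\zeta}{\zeta^{3/2}}\le\frac1{16}\cdot\frac4{3\sqrt3}.
\tag{3.13}
$$

Here we used $\ln\zeta\le\zeta-1$ and the fact that $(\zeta-1)\zeta^{-3/2}$ has its maximum $2/(3\sqrt3)$ at $\zeta=3$.

The two errors together are thus at most $4/(3\sqrt3)$ times the left side of (3.2). Equation (3.8) becomes

$$
2J\le\int_\Omega\big[F(w(x),\cdot)\big]_\Omega(x)\,dx+\frac{2\pi}{3\sqrt3}\,(T_0-T),
\tag{3.14}
$$

with

$$
F(a,\rho)=a\rho-\frac{a^2}{2\rho}+g(a,\rho)=\frac34a\rho+\frac{a^2}\rho\Big(\frac12+\ln\frac{\rho^2}{4a}\Big).
\tag{3.15}
$$

### D. Rearrangement

Let $E_a=\{w>a\}$. Since $F$ vanishes at $a=0$, the integral in (3.14) equals

$$
\int_0^{1/4}da\int_{E_a}\big[\partial_aF(a,\cdot)\big]_\Omega(x)\,dx,
\qquad
\partial_aF=\frac34\rho+\frac{2a}\rho\ln\frac{\rho^2}{4a}.
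\tag{3.16}
$$

To justify the exchange of integrations, put $d=\operatorname{dist}(x,\partial\Omega)$. The integrand is $O\big(1+(a/d)(1+|\ln a|+|\ln d|)\big)$. This is integrable over $\{a<w(x)\}$, because $w/d\in L^2(\Omega)$ by Hardy's inequality for Lipschitz domains.

The kernel which enters (3.11) for $f=\partial_aF$ is

$$
k_a(r)=\frac{\partial_r\partial_aF(a,r)}r=\frac1{8\sqrt a}\,\frac{3\zeta+4-2\ln\zeta}{\zeta^{3/2}},\qquad\zeta=\frac{r^2}{4a}.
$$

The derivative of the last fraction is $\zeta^{-5/2}(3\ln\zeta-\frac32\zeta-8)$. Since $\ln\zeta<\zeta/2$, the kernel is *positive and decreasing* for every $a$.

For fixed $a>0$, the set $E_a$ is at a positive distance from $\partial\Omega$, and the disk $E_a^*=\{w^*>a\}$ is at a positive distance from $\partial\Omega_0$. We take $\varepsilon$ smaller than both distances. The inner integral in (3.16) is then

$$
\iint_{E_a\times\Omega}k_a\big(\max(r,\varepsilon)\big)\,dx\,dy+C(a,\varepsilon)\,|E_a| ,
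$$

where the constant does not depend on the sets. The Riesz inequality [11] states that such a double integral, with a nonnegative nonincreasing kernel, does not decrease when the two sets are replaced by concentric disks of the same areas. A disk has no hidden pairs. Integrating over $a$ and using (3.12), we therefore get

$$
\int_\Omega\big[F(w(x),\cdot)\big]_\Omega(x)\,dx\le\int_{\Omega_0}dx\int_0^\pi\big\{F(w^*,\rho_-)+F(w^*,\rho_+)\big\}\,d\theta ,
\tag{3.17}
$$

where $\rho_\pm$ now refer to the chords of $\Omega_0$.

### E. Comparison on the disk

By (3.9), (3.15) and $\eta\ge0$,

$$
F(a,\rho_-)+F(a,\rho_+)\le G(a):=a\ell-\frac{a^2}{4u}\Big(\frac\ell2+\Lambda\Big).
$$

The function $G$ is concave, so it lies below its tangent at $a=u$. On the chords of the disk $u=w_0$. Hence

$$
G(w^*)\le u\Big(\frac78\ell-\frac14\Lambda\Big)-\Big(\frac34\ell-\frac12\Lambda\Big)(w_0-w^*).
\tag{3.18}
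$$

The integrals which we need are elementary:

$$
\int_0^\ell u\,d\tau=\frac{\ell^3}{24},\qquad
\int_0^\ell\Lambda\,d\tau=\ell^2,\qquad
\int_0^\ell u\Lambda\,d\tau=\frac{\ell^4}{48},
$$

and, for the unit disk,

$$
\int\ell^2dc=\frac{16\pi}3,\qquad\int\ell^4dc=\frac{256\pi}{15}.
$$

The first term of (3.18) thus contributes $\int\ell^4dc/32=8\pi/15$. The second contributes $-\int_{\Omega_0}Y\,(w_0-w^*)$, where

$$
Y(x)=\int_0^\pi\Big(\frac34\ell-\frac12\Lambda\Big)d\theta,
\qquad
\frac1\pi\int_{\Omega_0}Y=\frac1{4\pi}\int\ell^2dc=\frac43 .
$$

The function $Y$ is radially nonincreasing. Indeed, if $\theta$ is measured from the direction of $x$, then

$$
\ell=2\sqrt{1-|x|^2\sin^2\theta},\qquad
\beta:=|\rho_+-\rho_-|=2|x||\cos\theta|,\qquad
\Lambda=\beta\ln\frac{\ell+\beta}{\ell-\beta}.
$$

At fixed $\theta$, the length $\ell$ decreases and $\Lambda$ increases with $|x|$. By (3.1), $w_0-w^*$ is radially nonincreasing as well. Chebyshev's inequality for similarly ordered functions gives

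$$
\int_{\Omega_0}Y\,(w_0-w^*)\ge\frac43\int_{\Omega_0}(w_0-w^*)=\frac43\,(T_0-T).
\tag{3.19}
$$

The right side of (3.17) is therefore at most $8\pi/15-\frac43(T_0-T)$. Inserting this in (3.14), we obtain (2.6), and hence (1.4).

Since $\pi<2\sqrt3$, the constant $c_0$ is positive. Equality in (1.5) thus requires $T=T_0$, which holds only for the disk [6,14]. Conversely, the disk gives equality by Section II C. This completes the proof of the theorem.

## IV. Critical flux, validity and limits of the inequality

If the identification (1.1) is accepted, the theorem gives for every simply connected dot of our class

$$
\Phi_C\ge\Phi_0\left(\frac{15}{64}\,\frac{1-s}{1+s}\,\frac{M\Delta_0R}{\hbar v_F}\right)^{1/2}.
\tag{4.1}
$$

In two dimensions the mean level spacing depends, to leading order, only on the area. At given area, Fermi velocity, wall quality and number of channels, the circular dot thus has the narrowest weak localization peak. The theorem itself concerns the classical motion in a closed dot. The relation (1.1) is semiclassical and assumes narrow leads, and we have not proved it here.

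The estimate $\kappa\tilde\kappa=2/(3\pi)$ of Ref. [1] for the circle is $5/2$ times the bound (1.5) at $s=0$. There is no contradiction, since that estimate takes independent uniform reflection points and starts the correlation function at the wall. For the stationary motion with the pure cosine law, no simply connected dot of our class with area $\pi R^2$ reaches this value.

The maximum is stable. Let $\mathcal A$ be the smallest value of $|\Omega\,\triangle\,\Omega'|/|\Omega|$ over the disks $\Omega'$ of the same area. Brasco, De Philippis and Velichkov [14] proved that $1-T/T_0\ge C\mathcal A^2$ with a universal constant $C>0$. By (1.4),

$$
\mathcal D\le\mathcal D_{\rm disk}\,(1-c_0C\mathcal A^2).
$$

We do not claim that $c_0$ is optimal.

Simple connectivity cannot be dropped. Consider a ring with radii $R_1$ and $R_1+W$, and take $s=0$. Reflection symmetry again gives $b=0$, so that (2.4) is an equality in the symmetric gauge. Each line with $|p|<R_1$ carries two chords of length at least $W$. Therefore $\mathcal D\ge v_FR_1^3W^2/(3|\Omega|)$. At fixed area $W$ is of order $1/R_1$, and $\mathcal D$ is unbounded as $R_1\to\infty$. This is the effect of the flux through the hole.

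There is no positive lower bound for $\mathcal D$ at given area. The Cauchy–Schwarz inequality on each chord gives $J\le\frac\pi2T\operatorname{diam}\Omega$. For a rectangle $L\times W$, comparison with the infinite strip gives $T\le LW^3/12$. Hence $\mathcal D\to0$ when $W\to0$ at fixed $LW$.

The disk is now known to be extremal in the diffusive limit, by the Saint-Venant inequality, and in the ballistic limit, by (1.5). It is natural to expect the same for rough walls combined with any finite mean free path in the bulk. Our proof does not cover this case, because (3.7) and (3.9) rely on the absence of a length scale along the chords.

## Appendix A: The inequality on an interval

We prove (3.7) by a ground state substitution, as used for nonlocal forms in Ref. [13]. All three terms are invariant under dilations and continuous on $H_0^1$. We may therefore take $\ell=1$ and $f\in C_c^\infty(0,1)$.

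Let $q=\tau(1-\tau)$, extended by zero, and write $f=q\psi$. An integration by parts gives

$$
\int f'^2=\int q^2\psi'^2+2\int q\psi^2 .
\tag{A1}
$$

For the nonlocal term we use, with indices denoting the values at two points $\tau_1,\tau_2$,

$$
(q_1\psi_1-q_2\psi_2)^2=q_1q_2(\psi_1-\psi_2)^2+(q_1-q_2)(q_1\psi_1^2-q_2\psi_2^2).
$$

For $0<\tau<1$ we also have

$$
{\rm p.v.}\!\int_{\mathbb R}\frac{q(\tau)-q(\sigma)}{(\tau-\sigma)^2}\,d\sigma={\rm p.v.}\!\int_0^1\frac{1-2\sigma}{\tau-\sigma}\,d\sigma=2-\Lambda(\tau).
$$

It follows that

$$
\mathcal N(f)=\iint_{0<\tau_1<\tau_2<1}q_1q_2\frac{(\psi_1-\psi_2)^2}{(\tau_2-\tau_1)^2}\,d\tau_1d\tau_2+\int(2-\Lambda)\,q\psi^2 .
\tag{A2}
$$

Since $q\psi^2=f^2/4u$, it remains to show that the double integral is at most $\int q^2\psi'^2$. By the Cauchy–Schwarz inequality it is at most $\int_0^1I(\sigma)\psi'(\sigma)^2d\sigma$, where

$$
I(\sigma)=\int_0^\sigma d\tau_1\int_\sigma^1d\tau_2\ \frac{q_1q_2}{\tau_2-\tau_1}.
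$$

We insert the two relations

$$
\frac{q_1q_2}{\tau_2-\tau_1}=\tau_1(1-\tau_2)+\frac{\tau_1^2(1-\tau_2)^2}{\tau_2-\tau_1},
\qquad
\tau_2-\tau_1\ge2\sqrt{(\sigma-\tau_1)(\tau_2-\sigma)} .
$$

Using $\int_0^\sigma\tau^2(\sigma-\tau)^{-1/2}d\tau=\frac{16}{15}\sigma^{5/2}$ and $q\le1/4$, we find

$$
I\le\frac{q^2}4+\frac12\Big(\frac{16}{15}\Big)^2q^{5/2}\le\Big(\frac14+\frac{64}{225}\Big)q^2\le q^2 .
$$

This proves (3.7).

## Appendix B: Estimate of the separation error

We first show that

$$
\eta(z)\le\frac{(z-1)^2}{\sqrt{3z}}\qquad(z>0).
\tag{B1}
$$

Put $z=\nu^2$. The right side minus the left side, divided by $\nu^2$, is

$$
\frac{(\nu^2-1)^2}{\sqrt3\,\nu^3}-2\ln\nu+1-\frac1{\nu^2}.
$$

This function vanishes at $\nu=1$. Its derivative is $(\nu^2-1)(\nu-\sqrt3)^2/(\sqrt3\,\nu^4)$, which is nonpositive for $\nu<1$ and nonnegative for $\nu>1$. Hence (B1) holds.

With $z=w/u$ and $\sqrt w\le1/2$, we obtain

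$$
\frac{\ell w}4\,\eta\Big(\frac wu\Big)\le\frac{\ell\sqrt w\;h^2}{4\sqrt3\,u^{3/2}}\le\frac1{\sqrt3}\,\frac{\ell\,h^2}{(\rho_-\rho_+)^{3/2}} .
\tag{B2}
$$

Next we need a Hardy inequality. For $\ell=1$, the positive function $\phi=q^{3/4}$ satisfies

$$
-\frac{\phi''}\phi=\frac3{16q^2}+\frac3{4q}\ge\frac3{4q^{3/2}} .
$$

For compactly supported $h$ one has $\int(h'^2+h^2\phi''/\phi)=\int\phi^2[(h/\phi)']^2\ge0$. By density, Fatou's lemma and scaling, every $h\in H_0^1(0,\ell)$ therefore satisfies

$$
\int_0^\ell\frac{\ell\,h^2}{(\rho_-\rho_+)^{3/2}}\,d\tau\le\frac43\int_0^\ell h'^2d\tau .
\tag{B3}
$$

Equations (B2) and (B3) give (3.10).
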